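\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist{itemsep=0pt,parsep=2pt,topsep=2pt}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\um}{\mathbf{m}}
\newcommand{\Pstar}{\text{$\text{P}^*$}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}

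\begin{document}

\title{On the Worst-Case Rate of Linear Programming Duality for Average-Cost Markov Decision Processes with Finite Action Spaces, Rational Semialgebraic Data, and Uniform Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For average-cost Markov decision processes (MDPs) with countable action spaces, strictly unbounded costs and majorized transition kernels, Yu proved that bounded dual functions suffice to close the duality gap of the associated linear programs. We ask how much of the gap remains when the dual variables are bounded by $r$. We consider models with finitely many actions, additive noise that is uniform on the unit cube, a strictly unbounded cost and finite optimal value. The dynamics and costs are semialgebraic over the rationals and may be discontinuous. For this class the worst-case rate is, up to constant factors, the tail $\omega(r)$ of the universal semimeasure, which decays more slowly than every computable decreasing null sequence. The rate is attained by a linear--quadratic problem in $\R^7$ with no state constraints, and no computable weighting of the norm improves it. It is also attained when only the Lagrange multiplier of a single constraint with limit zero is bounded. The main step is to show that the finite minimum average costs of such linear--quadratic problems are exactly the positive lower semicomputable numbers.
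\end{abstract}

\bigskip
\noindent{\bf Keywords:}\\
Markov decision processes; average cost; constraints; infinite-dimensional linear programs; duality; rate of convergence; linear--quadratic control; computability

\tableofcontents

\section{Introduction}

This paper is about the dual linear program of an average-cost Markov decision process (MDP), and about how large its nearly optimal solutions have to be. A dual feasible solution certifies a lower bound on the average cost of every policy. Absence of a duality gap means that arbitrarily accurate certificates exist, but it says nothing about their size.

The linear programming (LP) approach for Borel spaces was developed by Hern\'andez-Lerma and Lasserre \cite{HL94}, \cite[Chap.~12]{HL99} for lower semicontinuous models. For countable action spaces and strictly unbounded costs, Yu \cite{Yu22} replaced continuity by the majorization condition of \cite{Yu20} and proved that there is no duality gap, with or without constraints. Her theorems cover discontinuous dynamics with additive noise of bounded density. A basic illustration is linear--quadratic control with discretized actions \cite[Example~3.2]{Yu20}.

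Two features of \cite{Yu22} lead to our question. First, the dual functions there are bounded although the costs are not, and the dual program need not have an optimal solution \cite[Remark~3.3]{Yu22}. Second, the Lagrange multiplier of a constraint stays bounded along maximizing sequences if some feasible pair satisfies that constraint strictly, but the case of a zero constraint limit is not covered \cite[Prop.~4.1, Remark~4.3]{Yu22}. In both situations one would like to know how fast the dual value approaches the optimum as the variables are allowed to grow. Explicit error bounds for norm-constrained approximations are known under compactness and Lipschitz hypotheses (Mohajerin Esfahani et al.\ \cite{MSKL18}). We determine the best possible bound for a class of models to which the theorems of \cite{Yu22} apply.

To keep slow convergence from being written into the data, we consider only models with a finite description. The state evolves by $x_{t+1}=f(x_t,a_t)+w_t$, there are finitely many actions, $w_t$ is uniform on the unit cube, and $f$ and the costs are semialgebraic over $\Q$. We assume a strictly unbounded cost and a finite optimal value. Let $\gap(r)$ be the duality gap left by dual variables of size at most $r$, and let $\omega(r)$ be the tail of the universal semimeasure (Section~\ref{sec-2.2}). Our results are the following.
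\begin{enumerate}[leftmargin=0.9cm]
\item[(i)] Every model in this class, constrained or not, satisfies $\gap(r)=O(\omega(r))$ (Theorems~\ref{thm-upper} and~\ref{thm-cupper}).
\item[(ii)] The finite minimum average costs of the linear--quadratic (LQ) models in this class are exactly the positive lower semicomputable numbers, and seven state variables suffice (Theorem~\ref{thm-values}).
\item[(iii)] For one such LQ model, $\gap(r)$ is at least a constant multiple of $\omega(r)$ for all $r$, in the supremum norm and in every computably weighted supremum norm (Theorem~\ref{thm-lower}). So the size of a $1/k$-optimal dual solution eventually exceeds every computable function of $k$.
\item[(iv)] For an LQ model with one constraint, whose limit is zero, the same lower bound holds when only the multiplier is restricted (Theorem~\ref{thm-clower}).
\end{enumerate}
We also show that consistency of the primal program is undecidable for LQ models with finitely many actions and uniform noise (Prop.~\ref{prp-undec}).

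Undecidability is familiar for piecewise linear dynamics \cite{Moo90,KCG94,BT00} and for partially observed MDPs \cite{MHC03}. For linear dynamics, the closest result we know is that of Fijalkow et al.\ \cite{FOPSW19}: exact reachability in a noiseless system is undecidable when the control set is a finite union of affine subspaces. In our examples the control set is finite, the state is fully observed, and every coordinate receives continuous noise at every step. Noise often restores computability. Braverman, Grigo and Rojas \cite{BGR12} proved this for the ergodic measures of uncontrolled systems on compact sets, at almost every noise level. Computability questions in ergodic optimization are studied by Gayral and Hoyrup \cite{GH26}. The form of statement (ii) follows the characterization of entropies of multidimensional shifts by Hochman and Meyerovitch \cite{HM10}. We know of no earlier example of a fully observed LQ problem with finitely many actions and additive noise whose value is not computable.

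Section~\ref{sec-2} describes the models and collects background on computability. Sections~\ref{sec-3} and~\ref{sec-4} state and discuss the results for unconstrained and constrained MDPs, respectively. Section~\ref{sec-5} contains their proofs.

\section{Preliminaries}\label{sec-2}

We write $\N=\{1,2,\ldots\}$ and $|\cdot|$ for the Euclidean norm. Integer parts $\lfloor\cdot\rfloor$ of vectors are taken componentwise. Subscripts on states indicate time and superscripts indicate components. The letter $C$ denotes a positive finite constant that may change from one occurrence to the next.

\subsection{MDP Model and Linear Programs}\label{sec-2.1}

The state space is $\R^n$. The action space $\A$ is a nonempty finite set of rational vectors, and every action is admissible at every state. The state evolves by
\[
x_{t+1}=f(x_t,a_t)+w_t ,
\]
where $w_t$ is uniform on $[0,1]^n$ and independent of $\F_t:=\sigma(x_0,a_0,\ldots,x_t,a_t)$. Let $q(dy\,|\,x,a)$ be the transition kernel. For a locally bounded Borel function $h$, put
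\[
qh(x,a):=\int h(y)\,q(dy\,|\,x,a)=\int_{[0,1]^n}h\big(f(x,a)+w\big)\,dw .
\]
The one-stage cost is a function $c:\R^n\times\A\to[0,\infty)$. Policies are Borel measurable and may be randomized and history dependent. For a policy $\pi$ and an initial distribution $\zeta$, let
\[
J(\pi,\zeta):=\limsup_{T\to\infty}\frac1T\,\E^\pi_\zeta\sum_{t=0}^{T-1}c(x_t,a_t),
\qquad \rho^*:=\inf_{\pi,\zeta}J(\pi,\zeta).
\]
A \emph{stationary pair} consists of a stationary policy and an invariant probability measure of the Markov chain it induces.

We call a set \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities with \emph{rational} coefficients. A function is semialgebraic if its graph is. Such functions need not be continuous.

\begin{definition}\label{def-models}\hfill
\begin{enumerate}[leftmargin=0.8cm]
\item[(a)] The model is \emph{semialgebraic} if $f(\cdot,a)$ and $c(\cdot,a)$ are semialgebraic for each $a\in\A$.
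\item[(b)] It is an \emph{LQ model} if $f(x,a)=Ax+Ba$ and $c(x,a)=x^\top Qx+a^\top Ra$, where the four matrices are rational, $Q$ is positive definite, and $R$ is positive semidefinite.
\end{enumerate}
\end{definition}

Throughout the paper, then, an LQ model has finitely many actions and uniform noise.

\begin{assumption}\label{ass-1}\hfill
\begin{enumerate}[leftmargin=1.1cm]
\item[\rm (G)] $\rho^*<\infty$.
\item[\rm (SU)] $\min_{a\in\A}c(x,a)\to\infty$ as $|x|\to\infty$.
\end{enumerate}
\end{assumption}

These are conditions (G) and (SU) of \cite[Assumption~2.1]{Yu22}. The majorization condition (M) of that assumption holds automatically, because $q(\cdot\,|\,x,a)$ is dominated by Lebesgue measure. In the notation of \cite{Yu22}, take $D=\varnothing$, a large open ball for $O$, and Lebesgue measure on $O$ for $\nu$.

The primal program (P) minimizes $\int c\,d\gamma$ over the probability measures $\gamma$ on $\R^n\times\A$ for which this integral is finite and whose marginal on $\R^n$ equals $\int q(\cdot\,|\,x,a)\,\gamma(d(x,a))$. These measures correspond to the stationary pairs of finite average cost. The dual program (\Pstar) maximizes $\rho$ over all $\rho\in\R$ and bounded Borel functions $h$ such that
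\begin{equation}\label{eq-dual}
\rho+h(x)\le c(x,a)+qh(x,a),\qquad \forall\,(x,a)\in\R^n\times\A .
\end{equation}

\begin{theorem}[{Yu \cite[Thm.~3.1]{Yu22}}]\label{thm-yu}
For a semialgebraic model satisfying Assumption~\ref{ass-1}, {\rm(P)} has an optimal solution, and the values of {\rm(P)} and {\rm(\Pstar)} both equal $\rho^*$.
\end{theorem}

\subsection{Semicomputable Numbers and the Function \texorpdfstring{$\omega$}{omega}}\label{sec-2.2}

A real sequence $(\sigma_r)_{r\in\N}$ is \emph{lower semicomputable} if $\{(r,\rho)\in\N\times\Q\mid\rho<\sigma_r\}$ is computably enumerable. It is \emph{upper semicomputable} if $(-\sigma_r)$ is lower semicomputable, and \emph{computable} if it is both. The same terms apply to a single number, viewed as a constant sequence.

Computable functions on $\R^n$ are understood as in \cite{Wei00}. They are continuous, and they are effectively closed under sums, products, finite minima, composition, and integration of some of the variables over a unit cube. We also use the Tarski--Seidenberg theorem \cite{BPR06}, by which first-order statements about semialgebraic sets are decidable and quantifiers can be eliminated effectively.

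By a theorem of Levin, there is a positive lower semicomputable sequence $\um$ with $\sum_k\um(k)\le1$ such that every nonnegative, summable, lower semicomputable sequence is bounded by a constant multiple of $\um$ \cite[Sect.~4.3]{LV08}. It is called the \emph{universal semimeasure}, and it is unique up to constant factors. Fix $\um$ and set
\[
\omega(r):=\sum_{k\ge r}\um(k),\qquad \Omega:=\omega(1).
\]
Then $\omega(r)\downarrow0$, and $\Omega$ is positive and lower semicomputable. The following lemma consists of standard arguments from the theory of Chaitin's and Solovay's $\Omega$-numbers; see Bienvenu and Shen \cite{BS11}.

\begin{lemma}\label{lem-omega}\hfill
\begin{enumerate}[leftmargin=0.8cm]
\item[\rm (a)] If $(\sigma_r)$ is computable and nondecreasing with finite limit $\sigma$, then $\sigma-\sigma_r\le C\omega(r)$.
\item[\rm (b)] If $(\epsilon_r)$ is computable and $\epsilon_r\downarrow0$, then $\epsilon_r=o(\omega(r))$. If $\varphi:\N\to\N$ is computable, then $\omega(\varphi(r))\ge\omega(r)/C$.
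\item[\rm (c)] If $(\sigma_r)$ is upper semicomputable and $\sigma_r\le\Omega$ for all $r$, then $\Omega-\sigma_r\ge\omega(r)/C$. In particular, $\Omega$ is not computable.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), sum the bound $\sigma_{k+1}-\sigma_k\le C\um(k)$ over $k\ge r$. Applying (a) to $-\sqrt{\epsilon_r}$ gives the first claim of (b). For the second, we may enlarge $\varphi$ and assume it strictly increasing. The sequence that equals $\um(k)$ at $\varphi(k)$ and vanishes off the range of $\varphi$ is summable and lower semicomputable. Hence $\um(k)\le C\um(\varphi(k))$, and we sum over $k\ge r$.

For (c), let $\um_t(k)\uparrow\um(k)$ be a computable array of nonnegative rationals, and put $\Omega_t:=\sum_{k<t}\um_t(k)$. Then $\Omega_t\uparrow\Omega$ and $\Omega-\Omega_t\ge\omega(t)$. If $\Omega$ were computable, we could compute $\varphi(r)$ with $\Omega-\Omega_{\varphi(r)}<1/r$, contrary to (b). Thus $\sigma_r<\Omega$ for every $r$, and a search computes $\varphi(r)$ with $\Omega_{\varphi(r)}>\sigma_r$. Now $\Omega-\sigma_r\ge\omega(\varphi(r))\ge\omega(r)/C$.
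\end{proof}

\section{Rate of Duality for Average-Cost MDPs}\label{sec-3}

In this section we restrict the size of the dual function and state matching upper and lower bounds on the resulting gap. The proofs are in Section~\ref{sec-5.1}.

\subsection{Norm-Bounded Dual Programs}

A \emph{weight} is a computable function $W:\R^n\to[1,\infty)$. For $r\in\N$, define
\[
v_W(r):=\sup\big\{\rho\;\big|\;\text{(\ref{eq-dual}) holds for some Borel $h$ with } |h|\le rW\big\},
\qquad \gap_W(r):=\rho^*-v_W(r).
\]
Taking $h=0$ shows that $v_W(r)\ge0$, and evaluating (\ref{eq-dual}) at one point shows that $v_W(r)<\infty$. We omit the subscript when $W\equiv1$. This is the formulation of \cite{Yu22}, and Theorem~\ref{thm-yu} says that $\gap(r)\downarrow0$. For an LQ model, the weight $W(x)=1+\min_a c(x,a)$ gives the larger space of dual functions used in \cite[Chap.~12.3]{HL99}.

\subsection{Main Results and Discussion}

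\begin{theorem}[upper bound]\label{thm-upper}
For every semialgebraic model satisfying Assumption~\ref{ass-1}, the number $\rho^*$ is lower semicomputable, and there is a constant $C$ such that $\gap(r)\le C\omega(r)$ for all $r\in\N$.
\end{theorem}

One might expect far more of LQ models. The next theorem, which is the core of the paper, shows that their values are as general as Theorem~\ref{thm-upper} permits.

\begin{theorem}[values of LQ models]\label{thm-values}
A real number is the minimum average cost of an LQ model if and only if it is positive and lower semicomputable. Each such number is obtained from a model in which:
\begin{enumerate}[leftmargin=0.9cm]
\item[\rm (i)] $n=7$, the matrices $A,B$ have integer entries, and $c$ is a rational multiple of $|x|^2+|a|^2$;
\item[\rm (ii)] $\rho^*$ is attained by a nonrandomized stationary policy and an initial distribution under which the states almost surely stay in a fixed bounded set.
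\end{enumerate}
\end{theorem}

\begin{theorem}[lower bound]\label{thm-lower}
There is an LQ model on $\R^7$ with $\rho^*=\Omega$ that has the following property. For every weight $W$, including $W\equiv1$, there is a constant $C$ such that
\[
\gap_W(r)\ge\omega(r)/C,\qquad\forall\,r\in\N .
\]
Consequently, for every computable $\varphi:\N\to\N$, we have $\gap_W(\varphi(k))>1/k$ for all large $k$.
\end{theorem}

Theorem~\ref{thm-lower} fixes the model and lets the accuracy vary. There is a similar obstruction at fixed accuracy, even among models with rational values.

\begin{prop}[dependence on the model]\label{prp-undec}\hfill
\begin{enumerate}[leftmargin=0.9cm]
\item[\rm (i)] There is no algorithm that, given an LQ model on $\R^7$ with $\rho^*\in\{1,3/2\}$, returns an $r$ with $\gap(r)\le1/4$.
\item[\rm (ii)] It is undecidable whether a given LQ model on $\R^7$ satisfies {\rm(G)}, or equivalently, whether its program {\rm(P)} is consistent.
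\end{enumerate}
\end{prop}

\begin{rem}[about the proof of Theorem~\ref{thm-values}]
The matrix $A$ is unstable, and the actions are only just sufficient to contain the noise. A controller with finite cost must then subtract, at each step, the integer parts of certain linear functions of the state. It must also feed these ``digits'' to a finite automaton. Its only free decision is whether to pay a fee. If it does not pay, certain later sequences of digits leave it without a stabilizing action.

The noise can produce such a sequence only by spelling out a correct computation which proves that a uniformly distributed quantity was below a number $\alpha$ when the fee was skipped. Correctness is enforced by two eigenvalues $b$ and $b^2$, which display the expansion of one real number at two speeds and so act as a queue. Long computations are very unlikely, but any positive chance of instability makes the average cost infinite. The fee must therefore be paid with frequency $\alpha$.

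Storing a word in the digits of a real number is a classical device \cite{Moo90,KCG94}. The use of a uniform quantizer with the least possible number of levels comes from the theory of stabilization with limited data rates; see \cite{WB99} and the account in \cite{KPRS18}. \qed
\end{rem}

\begin{rem}[other formulations and other methods]
The weighted dual space of \cite{HL99} gives more room for dual solutions, as discussed in \cite[Remark~3.3]{Yu22}. By Theorem~\ref{thm-lower}, it gives no better worst-case rate. Moreover, since $\rho^*=\Omega$ in that theorem, Lemma~\ref{lem-omega}(c) applies to every computable sequence of lower bounds on $\rho^*$, however it is produced. This includes certified bounds from any effective hierarchy of finite-dimensional programs. \qed
\end{rem}

\begin{rem}[scope of the examples]
The construction needs an unstable matrix and an exact match between the action set and the support of the noise. It concerns one particular noise level, whereas the positive result of \cite{BGR12} concerns almost every level. We make no claim about generic data, and we do not know the least dimension in which Theorem~\ref{thm-values} holds. \qed
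\end{rem}

\section{Rate of Duality for Constrained MDPs}\label{sec-4}

We now add constraints. The upper bound carries over, and the multipliers turn out to be a separate source of slow convergence. The proofs are in Section~\ref{sec-5.2}.

\subsection{Model Assumptions and the Dual Program}

Let $f$ be semialgebraic, and let $c_0,\ldots,c_I$ be nonnegative semialgebraic costs with average costs $J_0,\ldots,J_I$. Fix rational limits $\kappa_1,\ldots,\kappa_I\ge0$. A pair $(\pi,\zeta)$ is \emph{feasible} if $J_0(\pi,\zeta)<\infty$ and $J_i(\pi,\zeta)\le\kappa_i$ for $1\le i\le I$. Let $\rho_c^*$ be the infimum of $J_0$ over the feasible pairs.

\begin{assumption}\label{ass-2}
A feasible pair exists, and at least one of $c_0,\ldots,c_I$ satisfies {\rm(SU)}.
\end{assumption}

The dual program of \cite[Sect.~4.2]{Yu22} maximizes $\rho+\beta^\top\kappa$ over $\rho\in\R$, bounded Borel functions $h$, and $\beta\in\R^I$, subject to
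\begin{equation}\label{eq-cdual}
\beta\le0,\qquad \rho+h(x)\le c_0(x,a)-\sum_{i=1}^I\beta_ic_i(x,a)+qh(x,a),\quad\forall\,(x,a).
\end{equation}
Assumption~\ref{ass-2} implies \cite[Assumption~4.1]{Yu22}. By \cite[Thms.~4.1(ii) and 4.2]{Yu22}, some feasible stationary pair attains $\rho_c^*$, and the value of the dual program is $\rho_c^*$.

\subsection{Bounds Involving the Multipliers}

\begin{theorem}[upper bound]\label{thm-cupper}
Under Assumption~\ref{ass-2}, there is a constant $C$ such that for every $r\in\N$, some solution of (\ref{eq-cdual}) with $\|h\|_\infty\le r$ and $\max_i|\beta_i|\le r$ satisfies $\rho+\beta^\top\kappa\ge\rho_c^*-C\omega(r)$.
\end{theorem}

\begin{theorem}[lower bound for a single multiplier]\label{thm-clower}
There is an LQ model on $\R^7$, with cost $c_0$ and one constraint, that satisfies Assumption~\ref{ass-2} and has the following properties.
\begin{enumerate}[leftmargin=0.9cm]
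\item[\rm (i)] The cost $c_1$ is the square of one component of the action, and $\kappa_1=0$.
\item[\rm (ii)] There is a constant $C$ such that for all $r\in\N$, every solution of (\ref{eq-cdual}) with $|\beta_1|\le r$ satisfies $\rho\le\rho_c^*-\omega(r)/C$. Here $h$ may be any locally bounded Borel function.
\end{enumerate}
\end{theorem}

\begin{rem}[comparison with the boundedness result in \cite{Yu22}]
Replace $\kappa_1=0$ in this model by any positive limit. Then the multipliers of every maximizing sequence are bounded, by \cite[Prop.~4.1(i)]{Yu22}. At $\kappa_1=0$, Theorem~\ref{thm-clower} and Lemma~\ref{lem-omega}(b) show that the multiplier needed for accuracy $1/k$ eventually exceeds every computable function of $k$. So that proposition cannot be extended to $\kappa=0$, even with boundedness weakened to a computable growth bound. \qed
\end{rem}

\section{Proofs}\label{sec-5}

\subsection{Proofs for Section~\ref{sec-3}}\label{sec-5.1}

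We start with a form of value iteration. Fix a weight $W$, an integer $r\in\N$, and $\rho\ge0$. Define
\begin{equation}\label{eq-iter}
h_0:=rW,\qquad h_{k+1}(x):=\min\Big\{rW(x),\ \min_{a\in\A}\big[c(x,a)+qh_k(x,a)\big]-\rho\Big\}.
\end{equation}
By induction, $r-k\rho\le h_k\le rW$, and $h_k$ is nonincreasing in $k$.

\begin{lemma}\label{lem-iter}\hfill
\begin{enumerate}[leftmargin=0.8cm]
\item[\rm (a)] Inequality (\ref{eq-dual}) has a Borel solution with $|h|\le rW$ if and only if $h_k\ge-rW$ for all $k$.
\item[\rm (b)] If $W\equiv1$, $\eta>0$, $K\in\N$ and $h_K\ge-r-\eta$, then $v(r)\ge\rho-\eta-(2r+\eta)/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Any such solution satisfies $h\le h_k$ for all $k$, by induction. Conversely, if all $h_k\ge-rW$, then $\lim_kh_k$ is a solution by dominated convergence.

(b) Let $\bar h:=K^{-1}\sum_{k<K}h_k$. Averaging the inequalities $\rho+h_{k+1}\le c+qh_k$ gives
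\[
\rho-(2r+\eta)/K+\bar h\le c+q\bar h .
\]
The function $h:=\max\{\bar h,-r\}$ satisfies $|h|\le r$ and $\bar h\le h\le\bar h+\eta$, and the claim follows.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm-upper}}

\begin{lemma}\label{lem-comp}
There is an algorithm that, given $r\in\N$ and a semialgebraic model satisfying {\rm(SU)}, computes $v(r)$ to any prescribed accuracy.
\end{lemma}

\begin{proof}
Take $W\equiv1$ and a rational $\rho\ge0$ in (\ref{eq-iter}). We first show by induction on $k$ that one can compute semialgebraic functions that approximate $h_k$ uniformly to any prescribed accuracy. This is clear for $k=0$.

Suppose that $\tilde h$ is semialgebraic and uniformly within $\epsilon$ of $h_k$. Let $\psi(y):=\int_{[0,1]^n}h_k(y+w)\,dw$. Since $r-k\rho\le h_k\le r$, the function $\psi$ is Lipschitz with constant $k\rho$ for the $\ell^1$ norm. Also, $h_k(x)=r$ whenever $\min_ac(x,a)\ge k\rho$. By (SU) and the Tarski--Seidenberg theorem, we can therefore find a box outside which $\psi=r$.

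The integral of $\tilde h$ over a rational cube is, up to a known constant, the volume of a bounded semialgebraic set. This volume is computable. Indeed, the boundary of the set is Lebesgue null, and one can decide whether a grid cube meets the set or is contained in it. Hence we can compute a rational step function $\tilde\psi$, constant on each of finitely many rational boxes and equal to $r$ elsewhere, that is uniformly within $2\epsilon$ of $\psi$. Substituting $\tilde\psi(f(x,a))$ for $qh_k(x,a)$ in (\ref{eq-iter}) gives a semialgebraic function within $2\epsilon$ of $h_{k+1}$. This completes the induction.

It follows, again by the Tarski--Seidenberg theorem, that $\inf_xh_K(x)$ is computable. Given a rational $\eta>0$, choose $K\ge(2r+\eta)/\eta$. We can verify at least one of the inequalities $\inf h_K<-r$ and $\inf h_K>-r-\eta$. By Lemma~\ref{lem-iter}, the first implies $v(r)\le\rho$ and the second implies $v(r)\ge\rho-2\eta$. Run this test for $\rho=0,\eta,2\eta,\ldots$ until the first inequality is reported, as must happen because $v(r)<\infty$. At that point $\rho-3\eta\le v(r)\le\rho$.
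\end{proof}

The sequence $(v(r))$ is thus computable and nondecreasing. Its limit is $\rho^*$ by Theorem~\ref{thm-yu}. So $\rho^*$ is lower semicomputable, and Lemma~\ref{lem-omega}(a) completes the proof of Theorem~\ref{thm-upper}.

\subsubsection{Proof of Theorem~\ref{thm-values}}\label{sec-construction}

In an LQ model, $\E[x_t^\top Qx_t]\ge\operatorname{tr}(Q)/12$ for $t\ge1$, so $\rho^*>0$. If $\rho^*$ is finite, it is lower semicomputable by Theorem~\ref{thm-upper}.

For the converse, let $\theta>0$ be rational, and let $\alpha\in[0,1)$ be given by an algorithm that enumerates the rationals below it. We shall construct from these data, effectively, an LQ model with properties (i) and (ii) and with
\begin{equation}\label{eq-target}
\rho^*=\theta(1+\alpha).
\end{equation}
This suffices. For a lower semicomputable $\rho>0$, take a rational $\theta\in(\rho/2,\rho)$ and $\alpha=\rho/\theta-1$.

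There are five steps. The first two encode $\alpha$ in an uncontrolled process of digits, the third defines the model, and the last two find its value.

\medskip
\noindent{\bf Step (i): A queue machine.}
A \emph{queue machine} has a finite alphabet $\Sigma$, a finite set of states with distinct initial and final states, and finitely many moves $(\sigma,s,S,\sigma')$. Here $s\in\Sigma$ and $S$ is a word over $\Sigma$ of length at most two. In state $\sigma$, with $s$ at the front of the queue, this move deletes $s$, appends $S$ at the back, and enters state $\sigma'$. A nonempty word is \emph{accepted} if the machine can reach the final state from the initial state with that word in the queue.

Every computably enumerable set of nonempty words over a finite input alphabet is the set of input words accepted by some queue machine, which can be found effectively. This is classical \cite{Pos43,SS63}, and we recall the reason. Take a Turing machine with a one-way infinite tape that accepts the set. Write a configuration as a word $e_1\cdots e_k$ in which the scanned cell is tagged with the state. The next configuration $e_1'\cdots e_{k+1}'$ is given by a rule involving only neighboring cells. The queue machine remembers the last two letters it has deleted. It appends a marker on deleting $e_1$, appends $e_{i-1}'$ on deleting $e_i$ for $i\ge2$, and appends $e_k'e_{k+1}'$ on deleting the marker. In the first pass it treats $e_1$ as tagged with the starting state. It enters its final state when it sees an accepting tag.

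For a binary word $u=u_1\cdots u_\ell$, let $0.u:=\sum_tu_t2^{-t}$. The set
\[
U:=\big\{u=u_1\cdots u_\ell\;\big|\;\ell\ge2,\ \ 0.u+2^{-\ell}<\alpha\big\}
\]
is computably enumerable. We shall load a word $u$ into the queue in a shuffled order. Introduce four letters $\langle00\rangle,\langle01\rangle,\langle10\rangle,\langle11\rangle$, and for $u$ of length $\ell\ge2$ define
\begin{equation}\label{eq-load}
s_1:=\langle u_1u_2\rangle,\qquad (s_{2k},s_{2k+1}):=(s_k,u_{k+2})\ \ (1\le k\le\ell-2),\qquad \hat u:=s_{\ell-1}\cdots s_{2\ell-3}.
\end{equation}
Passing from $s_k\cdots s_{2k-1}$ to $s_{k+1}\cdots s_{2k+1}$ moves the first letter to the back and appends $u_{k+2}$. So $\hat u$ is a rearrangement of $\langle u_1u_2\rangle u_3\cdots u_\ell$ by a permutation that depends only on $\ell$. In particular, $u\mapsto\hat u$ is computable and injective.

Fix a queue machine that accepts $\hat u$ if and only if $u\in U$. Add a blank letter $\square\notin\Sigma$, and identify $\Sigma\cup\{\square\}$ with $\{0,\ldots,b-1\}$, where $b=|\Sigma|+1$. Write $\bar s:=b-1-s$.

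\medskip
\noindent{\bf Step (ii): The digit process.}
Define the $5\times5$ matrices
\[
\Lambda:=\diag(2,b,b^2,b,b^2),\qquad V:=\diag(1,V_0,V_0),\qquad\text{where } V_0:=\begin{pmatrix}1&1\\ b&0\end{pmatrix}.
\]
Let $\lambda_k$ be the $k$th diagonal entry of $\Lambda$ and $m_k$ the $k$th row sum of $V$. Put
\[
\D:=\prod_{k=1}^5\{0,1,\ldots,\lambda_k+m_k-1\}.
\]
Given $\xi_0\in[0,1)^5$ and independent uniform vectors $\tilde w_t=(w^1_t,\ldots,w_t^5)\in[0,1]^5$, the \emph{digit process} is defined by
\begin{equation}\label{eq-digit}
d_{t+1}=\lfloor\Lambda\xi_t+V\tilde w_t\rfloor\in\D,\qquad \xi_{t+1}=\Lambda\xi_t+V\tilde w_t-d_{t+1}\in[0,1)^5 .
\end{equation}
Given $\xi_0$, the three groups of components $\{1\}$, $\{2,3\}$ and $\{4,5\}$ evolve independently. We record two further properties.
\begin{enumerate}[leftmargin=1.1cm]
\item[(D1)] Given the past up to time $t$, the vector $\xi_{t+1}$ is uniform on $[0,1)^5$. This is because a nonsingular integer matrix preserves the uniform distribution on the torus.
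\item[(D2)] Given the past up to time $t$ and $w_t^1,w_t^2,w_t^3$, the digit $d^4_{t+1}$ takes any one value with probability at most $3/4$. This is because $w^4_t+w^5_t$ lies in any unit interval with probability at most $3/4$.
\end{enumerate}

Let $\Lang$ be the set of words $d_1\cdots d_{T+2}$ over $\D$, with $T\ge1$, for which there exist a binary word $u$ of length $\ell\in\{2,\ldots,T+1\}$, letters $s_1,\ldots,s_{2T+1}$ and $s'_1,\ldots,s'_T$ in $\{0,\ldots,b-1\}$, and machine states $\sigma_{\ell-2},\ldots,\sigma_T$ satisfying the following conditions.
\begin{enumerate}[leftmargin=1.1cm]
\item[(L1)] $d_t^1=u_t$ for $1\le t\le\ell$.
\item[(L2)] The last four components of $d_2$ are $(0,\ b^2+s_1,\ 0,\ b^2+\bar s_1)$. For $1\le k\le T$, those of $d_{k+2}$ are
\[
\big(s'_k,\ \ bs_{2k}+s_{2k+1},\ \ \bar s'_k,\ \ b\bar s_{2k}+\bar s_{2k+1}\big).
\]
\item[(L3)] $s_1=\langle u_1u_2\rangle$, and $(s_{2k},s_{2k+1})=(s'_k,u_{k+2})$ for $1\le k\le\ell-2$.
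\item[(L4)] $\sigma_{\ell-2}$ is the initial state and $\sigma_T$ is the final state. For $\ell-1\le k\le T$, either $s'_k=s_{2k}=s_{2k+1}=\square$ and $\sigma_k=\sigma_{k-1}$, or $(\sigma_{k-1},s'_k,S,\sigma_k)$ is a move, where $S$ is $s_{2k}s_{2k+1}$ with blanks removed.
\end{enumerate}
One should think of $s'_k$ as the letter read at step $k$, and of $s_{2k}s_{2k+1}$ as the letters written. All three are determined by $d_{k+2}$. A nondeterministic finite automaton can therefore check (L1)--(L4), by remembering $u_1$ for one step, guessing when (L3) ends, and then tracking the machine state. Thus $\Lang$ is a regular language.

The definition of $\Lang$ does not require the letter read to be the letter written earlier, that is, $s'_k=s_k$. The dynamics enforce this.

\begin{lemma}\label{lem-digit}
Let $\xi_0\in[0,1)^5$.
\begin{enumerate}[leftmargin=0.8cm]
\item[\rm (a)] If $\xi_0^1\ge\alpha$, then no noise sequence in $[0,1]^5$ makes an initial segment of $d_1d_2\cdots$ belong to $\Lang$.
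\item[\rm (b)] If $\xi_0^1<\alpha$, then with positive probability some initial segment of $d_1d_2\cdots$ belongs to $\Lang$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $d_1\cdots d_{T+2}\in\Lang$. The second and third components of (\ref{eq-digit}) are
\begin{equation}\label{eq-pair}
\xi^2_{t+1}+d^2_{t+1}=b\,\xi^2_t+w_t^2+w_t^3,\qquad \xi^3_{t+1}+d^3_{t+1}=b^2\xi^3_t+b\,w_t^2 .
\end{equation}
Multiply these equations by $b^{-t}$ and $b^{-2t}$, respectively, and sum over $1\le t\le T+1$. Since the noise is nonnegative and $b^{-t}\ge b^{1-2t}$, we obtain
\[
\sum_{t=1}^{T+1}b^{-t}d^2_{t+1}+b^{-T-1}\xi^2_{T+2}-\xi^2_1\ \ge\ \sum_{t=1}^{T+1}b^{-2t}d^3_{t+1}+b^{-2T-2}\xi^3_{T+2}-\xi^3_1 .
\]
By (L2), the sum on the left equals $b^{-1}\sum_{k\le T}s'_kb^{-k}$, and the sum on the right equals $1+b^{-1}\sum_{k\le2T+1}s_kb^{-k}$. All components of $\xi_t$ lie in $[0,1)$, so
\[
\sum_{k=1}^Ts'_kb^{-k}+b^{-T}>\sum_{k=1}^Ts_kb^{-k}.
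\]
Hence the integer with base-$b$ digits $s'_1\cdots s'_T$ is at least the integer with digits $s_1\cdots s_T$. The fourth and fifth components give the same inequality for the complemented digits, which is the reverse inequality. Therefore $s'_k=s_k$ for all $k\le T$.

Condition (L3) now coincides with (\ref{eq-load}), so $s_{\ell-1}\cdots s_{2\ell-3}=\hat u$. For $\ell-2\le k\le T$, consider the configuration with state $\sigma_k$ and queue $s_{k+1}\cdots s_{2k+1}$, blanks removed. By (L4), each of these configurations after the first equals its predecessor or follows from it by a move. So $\hat u$ is accepted, and $u\in U$.

Finally, the first component of (\ref{eq-digit}) gives $\xi^1_{t+1}+d^1_{t+1}\ge2\xi^1_t$. With (L1), this yields $\xi_0^1\le0.u+2^{-\ell}\xi^1_\ell<\alpha$.

\smallskip
(b) Choose $\ell\ge2$ with $\xi_0^1+2^{-\ell}<\alpha$. Let $u$ be the word $d^1_1\cdots d^1_\ell$ produced by zero noise. Then $0.u\le\xi^1_0$, so $u\in U$. The integer part is right-continuous, so (L1) holds whenever $w_0^1,\ldots,w^1_{\ell-1}$ are small enough. This event has positive probability.

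Take an accepting computation on $\hat u$, and extend the sequence (\ref{eq-load}) as follows. For $k\ge\ell-1$, put $s_{2k}s_{2k+1}=\square\square$ if $s_k=\square$. Otherwise let $s_{2k}s_{2k+1}$ be the word appended by the next move of the computation, padded with blanks. Each move is reached after finitely many steps. Let $T$ be the step at which the final state is entered. With $s'_k=s_k$, conditions (L3) and (L4) hold.

It remains to show that the digits prescribed by (L2) occur with positive probability. Let
\[
z:=\sum_{k=1}^{2T+1}s_kb^{-k}+\tfrac12\,b^{-2T-1}.
\]
Insert the prescribed digits in (\ref{eq-pair}) for $1\le t\le T+1$, and view the result as an affine recursion for $(\xi^2_t,\xi^3_t)$. Start it at $(\xi_1^2,\xi^3_1)=(0,1)$, with $w^2_1=z$ and all its other noise terms zero. Writing $\{\cdot\}$ for the fractional part, the solution is
\[
\xi^2_{k+2}=\{b^kz\},\qquad\xi^3_{k+2}=\{b^{2k+1}z\},\qquad0\le k\le T .
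\]
All these numbers lie in the open interval $(0,1)$. By continuity, the solution stays in $(0,1)$ for all starting points and noise values close enough to the chosen ones. For such data, the prescribed digits are the true integer parts.

By (D1), $(\xi_1^2,\xi_1^3)$ is uniform on the unit square, and it is independent of the later noise. So these data have positive probability. The same argument with complemented letters applies to the fourth and fifth components. Independence of the three groups completes the proof.
\end{proof}

\noindent{\bf Step (iii): The LQ model.}
We attach to each digit vector a bit $y$, where $y=1$ will mean that the fee is paid. Call a word over $\D\times\{0,1\}$ \emph{bad} if it has a suffix
\[
(d_0,0)(d_1,y_1)\cdots(d_T,y_T)\qquad\text{with } d_1\cdots d_T\in\Lang .
\]
The bad words form a regular language. Take a deterministic finite automaton that accepts it, enlarge its state to record the last letter read, and discard the unreachable states. We call the remaining states \emph{modes} and number them $1,\ldots,N$, with $1$ the initial mode. Let $\phi(i,d,y)$ be the transition function, and call the accepting modes \emph{alarm modes}. A bad word remains bad when a prefix is attached to it, so the automaton has the following properties.
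\begin{enumerate}[leftmargin=1.1cm]
\item[(A1)] From any mode, a bad word leads to an alarm mode. From mode $1$, no other word does.
\item[(A2)] The value of $\phi(i,d,y)$ determines $d$.
\end{enumerate}

Put $H:=2^{N+3}$ and $G:=16H^2$. There is one action for each tuple
\[
(i,d,y,e)\in\{1,\ldots,N\}\times\D\times\{0,1\}\times\{0,\ldots,2H\}.
\]
Given the tuple, let $j:=\phi(i,d,y)$. Let $\chi:=1$ if $j$ is an alarm mode and $\chi:=0$ otherwise. The action is the vector
\[
a=(d,\ 2^i,\ 2^j,\ e,\ \chi,\ z_1,z_2,z_3,z_4)\in\Q^{13},
\]
whose last four components are chosen below. Write the state as $x=(\tilde x,x^6,x^7)$ with $\tilde x\in\R^5$. The dynamics are
\begin{equation}\label{eq-dyn}
\begin{aligned}
\tilde x_{t+1}&=V^{-1}\Lambda\,(V\tilde x_t-d_t)+\tilde w_t,\\
x^6_{t+1}&=G\,2^{j_t}+w_t^6,\\
x^7_{t+1}&=Hx^7_t+x^6_t-G\,2^{i_t}-e_t+w_t^7 .
\end{aligned}
\end{equation}
They have the form $x_{t+1}=Ax_t+Ba_t+w_t$. The matrices $A$ and $B$ have integer entries, because
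\[
V_0^{-1}\diag(b,b^2)=\begin{pmatrix}0&b\\ b&-b\end{pmatrix}.
\]

The components $z_1,\ldots,z_4$ serve only to equalize costs. Let $\xi$, $g$ and $w=(\tilde w,w^6,w^7)$ be independent and uniform on $[0,1]^5$, $[0,1]$ and $[0,1]^7$. For each mode $j$, define the rational number
\[
\Psi(j):=\E\,\big|\big(V^{-1}\Lambda\xi+\tilde w,\ \ G2^j+w^6,\ \ g+w^7\big)\big|^2 .
\]
Choose an integer $M$ larger than $|(d,2^i,2^j,e,\chi)|^2+\Psi(j)$ for every tuple. By Lagrange's theorem, every nonnegative rational is a sum of four rational squares. For each tuple we can therefore find $z_1,\ldots,z_4$ such that
\begin{equation}\label{eq-balance}
|a|^2+\Psi(j)=M(1+y).
\end{equation}
Distinct tuples give distinct vectors $a$. The one-stage cost is
\[
c(x,a):=\frac{\theta}{M}\big(|x|^2+|a|^2\big).
\]

Let $\A^+$ be the set of all these actions, and let $\A:=\{a\in\A^+\mid\chi=0\}$. A one-letter word is never bad, so $\A$ contains all actions with $i=1$. \emph{The model for Theorem~\ref{thm-values} has action space $\A$.} We work with $\A^+$ where possible, since it is needed for Theorem~\ref{thm-clower}.

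\medskip
\noindent{\bf Step (iv): What finite cost forces.}
The controller may choose any tuple at any time. We show that finite cost forces it to report the true digits and to follow the automaton. For any policy, define the $\F_t$-measurable variables
\[
\xi_t:=V\tilde x_t-d_t,\qquad g_t:=Hx_t^7+x_t^6-G\,2^{i_t}-e_t,\qquad\varepsilon_t:=2^{j_{t-1}}-2^{i_t},
\]
the last for $t\ge1$. By (\ref{eq-dyn}),
\begin{align}
\xi_{t+1}&=\Lambda\xi_t+V\tilde w_t-d_{t+1},\label{eq-xi}\\
g_{t+1}&=Hg_t+G\varepsilon_{t+1}+\big(Hw_t^7+w_t^6-e_{t+1}\big).\label{eq-g}
\end{align}

\begin{lemma}\label{lem-round}
Let $\lambda\ge2$ be an integer, and let $(Z_t)_{t\ge t_0}$ be a real adapted process with $\E|Z_t|^2=O(t)$.
\begin{enumerate}[leftmargin=0.8cm]
\item[\rm (a)] If $|Z_{t+1}-\lambda Z_t|\le K$ for all $t\ge t_0$, then $|Z_t|\le K/(\lambda-1)$ almost surely for all $t\ge t_0$.
\item[\rm (b)] Let $m\in\N$, and suppose that $Z_{t+1}=\lambda Z_t+Y_t-n_{t+1}$ with $n_{t+1}\in\{0,\ldots,\lambda+m-1\}$. Suppose also that $Y_t$ is $\F_{t+1}$-measurable, is independent of $\F_t$, and has an atomless law with support $[0,m]$. Then $n_{t+1}=\lfloor\lambda Z_t+Y_t\rfloor$ almost surely for all $t\ge t_0$.
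\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $K':=K/(\lambda-1)$, we have $|Z_{t+k}|-K'\ge\lambda^k(|Z_t|-K')$. If $|Z_t|>K'$ with positive probability, the second moments grow exponentially.

(b) Suppose that $\Prob(Z_t<-2\epsilon)>0$ for some $\epsilon>0$. For every $k$, with positive probability we have both $Z_t<-2\epsilon$ and $Y_t,\ldots,Y_{t+k-1}<\epsilon$. On that event, $Z_{s+1}+\epsilon\le\lambda(Z_s+\epsilon)$ for $t\le s<t+k$, so $Z_{t+k}\le-\lambda^k\epsilon$. For large $k$ this contradicts (a). Hence $Z_t\ge0$ almost surely.

The process $1-Z_t$ satisfies the same hypotheses, with $m-Y_t$ and $\lambda+m-1-n_{t+1}$ in place of $Y_t$ and $n_{t+1}$. So $Z_t\in[0,1]$ for all $t\ge t_0$. Since $\lambda Z_t+Y_t$ is almost surely not an integer, the claim follows.
\end{proof}

\begin{lemma}\label{lem-force}
Let $(\pi,\zeta)$ have finite average cost in the model with action space $\A^+$. Then:
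\begin{enumerate}[leftmargin=0.8cm]
\item[\rm (a)] almost surely, (\ref{eq-digit}) holds for all $t\ge0$, and $\xi_t$ is uniform on $[0,1)^5$ for $t\ge1$;
\item[\rm (b)] almost surely, $i_{t+1}=j_t$ for all $t\ge1$;
\item[\rm (c)] $J(\pi,\zeta)=\theta\big(1+\limsup_{T}T^{-1}\sum_{t<T}\E\,y_t\big)$;
\item[\rm (d)] if $\chi_t=0$ almost surely for all $t$, then $J(\pi,\zeta)\ge\theta(1+\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Finite average cost implies that $\E|x_t|^2$ is finite for every $t$ and is $O(t)$. The same then holds for $\E|\xi_t|^2$ and $\E|g_t|^2$.

\smallskip
(a) Apply Lemma~\ref{lem-round}(b) to each component of (\ref{eq-xi}), with $\lambda=\lambda_k$ and $m=m_k$. Then use (D1).

\smallskip
(b) Let $\eta_{t+1}$ denote the term in parentheses in (\ref{eq-g}). We have $|\eta_t|\le2H$ and $|\varepsilon_t|<2^N=H/8$. By Lemma~\ref{lem-round}(a), the process $g_t$ is bounded. Solving (\ref{eq-g}) for $g_t$ repeatedly therefore gives
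\[
g_t=-\sum_{k\ge1}H^{-k}\big(G\varepsilon_{t+k}+\eta_{t+k}\big).
\]
Since $G=16H^2$, it follows that
\[
\Big|\frac{g_t}{16}+H\varepsilon_{t+1}+\varepsilon_{t+2}\Big|\le\frac{H/8}{H-1}+\frac1{16}\cdot\frac{2H}{H-1}<\frac12 .
\]
Thus $g_t$ determines the integer $H\varepsilon_{t+1}+\varepsilon_{t+2}$. As $|\varepsilon_{t+2}|<H/2$, it also determines $\varepsilon_{t+2}$. So $\varepsilon_{t+2}$ is almost surely equal to an $\F_t$-measurable variable.

A nonzero difference $2^j-2^i$ determines $j$. On the event $\{\varepsilon_{t+2}\ne0\}$, the value of $\varepsilon_{t+2}$ therefore determines $j_{t+1}$, and by (A2) it determines $d_{t+1}$. But by (a) and (D2), $d_{t+1}$ agrees with any $\F_t$-measurable prediction with conditional probability at most $3/4$. Hence
\[
\Prob(\varepsilon_{t+2}\ne0)\le\tfrac34\,\Prob(\varepsilon_{t+2}\ne0).
\]
This shows that $\varepsilon_{t+2}=0$ almost surely for all $t\ge0$, which is (b).

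\smallskip
(c) For $t\ge1$, the term $G\varepsilon_{t+1}$ in (\ref{eq-g}) vanishes. Lemma~\ref{lem-round}(b) applies with $t_0=1$, $\lambda=H$ and $m=H+1$. It shows that $g_{t+1}$ is the fractional part of $Hg_t+Hw_t^7+w_t^6$, so $g_t$ is uniform on $[0,1)$ for $t\ge2$. Now
\[
x_{t+1}=\big(V^{-1}\Lambda\xi_t,\ G2^{j_t},\ g_t\big)+w_t ,
\]
and $w_t$ is independent of $\F_t$. Taking the second moments of the three blocks separately gives $\E|x_{t+1}|^2=\E\Psi(j_t)$ for $t\ge2$. By (\ref{eq-balance}),
\[
\E\big[|x_{t+1}|^2+|a_t|^2\big]=M(1+\E\,y_t),\qquad t\ge2 .
\]
The moments $\E|x_t|^2$ are bounded, so the shift of index does not affect the long-run average. This proves (c).

\smallskip
(d) Let $t\ge1$, and suppose that the event $\{y_t=0,\ \xi^1_t<\alpha\}\in\F_t$ has positive probability. Given $\F_t$, the later digits follow the digit process started at $\xi_t$, by (a). Lemma~\ref{lem-digit}(b) then shows that for some $T$, the word $(d_t,y_t)\cdots(d_{t+T},y_{t+T})$ is bad with positive probability. By (b), $j_{t+T}$ is the mode reached from $i_t$ by reading this word. By (A1), $\chi_{t+T}=1$ with positive probability, contrary to the hypothesis.

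So $y_t=1$ almost surely on $\{\xi_t^1<\alpha\}$, and $\E\,y_t\ge\alpha$. Part (c) finishes the proof.
\end{proof}

For the action space $\A$, part (d) gives $\rho^*\ge\theta(1+\alpha)$.

\medskip
\noindent{\bf Step (v): Threshold policies.}
For $\tau\in[0,1]$, define a stationary policy $\mu_\tau$ with actions in $\A^+$. At a state $x$, let $i$ be the mode with $x^6-G2^i\in[0,1]$, and let
\[
d=\lfloor V\tilde x\rfloor,\qquad y=\mathbf{1}\{x^1-d^1<\tau\},\qquad e=\lfloor Hx^7+x^6-G2^i\rfloor .
\]
Where these rules do not define an action, use a fixed default action. Let $\zeta_0$ be uniform on $[0,1]^5\times[2G,2G+1]\times[0,1]$.

Under $(\mu_\tau,\zeta_0)$, induction using (\ref{eq-dyn}), (\ref{eq-xi}) and (\ref{eq-g}) shows that the default is never needed, and that
\[
i_0=1,\qquad i_{t+1}=j_t,\qquad\xi_t\in[0,1)^5,\qquad g_t\in[0,1),\qquad\forall\,t\ge0 .
\]
Thus the states stay in a fixed bounded set, and $(\xi_t,d_t)$ is the digit process with $\xi_0$ uniform. In particular $\E\,y_t=\tau$, and Lemma~\ref{lem-force}(c) gives
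\begin{equation}\label{eq-thr}
J(\mu_\tau,\zeta_0)=\theta(1+\tau).
\end{equation}
Moreover, by (A1),
\begin{equation}\label{eq-alarm}
\chi_t=1\quad\Longleftrightarrow\quad\text{for some } s<t,\ \ \xi^1_s\ge\tau\ \text{ and }\ d_{s+1}\cdots d_t\in\Lang .
\end{equation}

For $\tau=\alpha$, Lemma~\ref{lem-digit}(a) shows that this never happens. At the states where $\mu_\alpha$ prescribes an action outside $\A$, we may therefore substitute an action of $\A$ without changing the process. The resulting policy has average cost $\theta(1+\alpha)$. This proves (\ref{eq-target}) and property (ii), and completes the proof of Theorem~\ref{thm-values}.

\subsubsection{Proofs of Theorem~\ref{thm-lower} and Prop.~\ref{prp-undec}}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Take the model of Theorem~\ref{thm-values} with $\rho^*=\Omega$, and let $W$ be a weight. Suppose that $(\rho,h)$ satisfies (\ref{eq-dual}) and $|h|\le rW$. Along the optimal process of Theorem~\ref{thm-values}(ii),
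\[
T\rho\le\E\sum_{t<T}c(x_t,a_t)+\E\,h(x_T)-\E\,h(x_0).
\]
The last two terms are bounded, so $\rho\le\Omega$. Hence $v_W(r)\le\Omega$.

Next we show that $(v_W(r))$ is upper semicomputable. In an LQ model, the functions $h_k$ in (\ref{eq-iter}) are computable, uniformly in $k$, $r$ and rational $\rho\ge0$. By Lemma~\ref{lem-iter}(a) and continuity, (\ref{eq-dual}) has no solution with $|h|\le rW$ if and only if $h_k(x)<-rW(x)$ for some $k$ and some rational point $x$. The pairs $(r,\rho)$ with this property can thus be enumerated. For each $r$, the infimum of the enumerated numbers $\rho$ is $v_W(r)$, as required.

Lemma~\ref{lem-omega}(c) now gives $\gap_W(r)\ge\omega(r)/C$. For computable $\varphi$, Lemma~\ref{lem-omega}(b) gives $k\gap_W(\varphi(k))\ge k\,\omega(k)/C\to\infty$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prp-undec}]
Given a Turing machine, let $\alpha=1/2$ if it halts and $\alpha=0$ otherwise. From the machine we obtain an algorithm that enumerates the rationals below $\alpha$. Apply the construction of Section~\ref{sec-construction} with $\theta=1$. This produces, effectively, an LQ model with $\rho^*=1+\alpha$.

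(i) If $\gap(r)\le1/4$, then $v(r)\ge5/4$ when the machine halts and $v(r)\le1$ when it does not. By Lemma~\ref{lem-comp}, an algorithm that finds such an $r$ would solve the halting problem.

(ii) Delete from $\A$ all actions with $y=1$. The remaining set is nonempty. If $\alpha=0$, the process under $(\mu_0,\zeta_0)$ uses only the remaining actions, so (G) holds. If $\alpha=1/2$, a pair of finite cost would have cost $1$ by Lemma~\ref{lem-force}(c) and cost at least $3/2$ by Lemma~\ref{lem-force}(d), so (G) fails.

Finally, (G) implies consistency of (P) by Theorem~\ref{thm-yu}. Conversely, a feasible solution of (P) gives a stationary pair of finite cost.
\end{proof}

\subsection{Proofs for Section~\ref{sec-4}}\label{sec-5.2}

\subsubsection{Proof of Theorem~\ref{thm-cupper}}

Let $\mathcal{B}_r$ be the finite set of vectors $\beta\in\R^I$ with all components in $\{-k2^{-r}\mid k\in\N,\ k\le r2^r\}$. For $\beta\in\mathcal{B}_r$, the cost $c_0-\sum_i\beta_ic_i$ is nonnegative and semialgebraic. It satisfies (SU), because every $\beta_i$ is negative. Let $v^\beta(r)$ be the quantity $v(r)$ for this cost, and put
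\[
\sigma_r:=\max_{\beta\in\mathcal{B}_r}\big\{v^\beta(r)+\beta^\top\kappa\big\}.
\]
The sequence $(\sigma_r)$ is nondecreasing and bounded above by $\rho_c^*$. It is computable by Lemma~\ref{lem-comp}.

Let $(\rho,h,\beta)$ satisfy (\ref{eq-cdual}) with $h$ bounded. For all large $r$, we have $\|h\|_\infty\le r$, and there is $\beta'\in\mathcal{B}_r$ with $\beta_i-2^{-r}\le\beta'_i\le\beta_i$ for all $i$. Since the costs are nonnegative, $(\rho,h,\beta')$ also satisfies (\ref{eq-cdual}). Hence $\lim_r\sigma_r\ge\rho+\beta^\top\kappa$.

The dual program has value $\rho_c^*$, so $\sigma_r\uparrow\rho^*_c$. By Lemma~\ref{lem-omega}(a), $\rho_c^*-\sigma_r\le C\omega(r)$. By the definition of $\sigma_r$, some solution of (\ref{eq-cdual}) of the required size has value at least $\sigma_r-\omega(r)$. This proves the theorem.

\subsubsection{Proof of Theorem~\ref{thm-clower}}

Carry out the construction of Section~\ref{sec-construction} with $\theta(1+\alpha)=\Omega$. Use the full action space $\A^+$, and let
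\[
c_0:=c,\qquad c_1(x,a):=\chi^2=\chi,\qquad\kappa_1:=0 .
\]
The pair $(\mu_\alpha,\zeta_0)$ is feasible and has $J_0=\Omega$. So Assumption~\ref{ass-2} holds and $\rho_c^*\le\Omega$. By \cite[Thm.~4.1(ii)]{Yu22}, a feasible stationary pair attains $\rho_c^*$. For this pair, $\E\chi_t=J_1=0$ for all $t$, and Lemma~\ref{lem-force}(d) gives $J_0\ge\Omega$. Thus $\rho_c^*=\Omega$.

We next bound the constraint cost of the threshold policies. For the digit process with $\xi_0$ uniform, define
\[
p(\tau):=\sum_{T\ge3}\Prob\big(\xi_0^1\ge\tau,\ \ d_1\cdots d_T\in\Lang\big).
\]
By (\ref{eq-alarm}) and (D1), $J_1(\mu_\tau,\zeta_0)\le p(\tau)$. By Lemma~\ref{lem-digit}(a), $p(\tau)=0$ for $\tau\ge\alpha$.

For rational $\tau$, each term of the series is the volume of a finite union of rational polytopes, which can be listed effectively. Condition (L2) requires $d_t^4=b-1-d_t^2$ for $3\le t\le T$. By (D2), the $T$th term is therefore at most $(3/4)^{T-2}$. It follows that $p(\tau)$ is computable, uniformly in rational $\tau$. Consequently, the sequence
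\[
\sigma_r:=\inf_{\tau\in\Q\cap[0,1]}\big\{\theta(1+\tau)+r\,p(\tau)\big\}
\]
is upper semicomputable. Letting $\tau\downarrow\alpha$ shows that $\sigma_r\le\Omega$.

Finally, let $(\rho,h,\beta)$ satisfy (\ref{eq-cdual}), with $|\beta_1|\le r$ and $h$ locally bounded. Average (\ref{eq-cdual}) along the process under $(\mu_\tau,\zeta_0)$. The states stay in a bounded set, so the terms in $h$ vanish in the limit. Using (\ref{eq-thr}), we get
\[
\rho\le J_0(\mu_\tau,\zeta_0)+rJ_1(\mu_\tau,\zeta_0)\le\theta(1+\tau)+r\,p(\tau).
\]
Hence $\rho\le\sigma_r$, and Lemma~\ref{lem-omega}(c) gives $\rho\le\rho_c^*-\omega(r)/C$. This completes the proof.

\end{document}
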